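\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\n}{^{(n)}}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bvt}{{\boldsymbol\vartheta}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\eps}{{\boldsymbol\epsilon}}
\newcommand{\bvp}{{\boldsymbol\varphi}}
\newcommand{\bgam}{{\boldsymbol\gamma}}
\newcommand{\bGam}{{\boldsymbol\Gamma}}
\newcommand{\bLam}{{\boldsymbol\Lambda}}
\newcommand{\bPhi}{{\boldsymbol\Phi}}
\newcommand{\bPi}{{\boldsymbol\Pi}}
\newcommand{\bPsi}{{\boldsymbol\Psi}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\A}{{\bf A}}\newcommand{\B}{{\bf B}}\newcommand{\C}{{\bf C}}
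\newcommand{\F}{{\bf F}}\newcommand{\I}{{\bf I}}\newcommand{\J}{{\bf J}}
\newcommand{\K}{{\bf K}}\newcommand{\M}{{\bf M}}\newcommand{\T}{{\bf T}}
\newcommand{\U}{{\bf U}}\newcommand{\X}{{\bf X}}\newcommand{\Z}{{\bf Z}}
\newcommand{\ba}{{\bf a}}\newcommand{\bb}{{\bf b}}\newcommand{\bc}{{\bf c}}
\newcommand{\bh}{{\bf h}}\newcommand{\bw}{{\bf w}}\newcommand{\bx}{{\bf x}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\diam}{\operatorname{diam}}

\title{Center-outward Rank- and Sign-based VARMA Portmanteau Tests:\\ any number of lags, and infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallin and Liu showed that a VARMA portmanteau statistic built on center-outward ranks and signs is, when the number $m$ of lags is large, close to an asymptotically chi-square oracle. Their result requires finite variance and finite Fisher information, and it postulates asymptotic linearity. We prove that a computable modification of their statistic is asymptotically chi-square with $d^2(m-p-q)$ degrees of freedom, uniformly in $m$ from a fixed threshold up to $n-1$, and uniformly over nonparametric classes of densities. The innovations and their location score only need a moment of some order $s>1$, any discretized root-$n$ consistent estimator can be used, and asymptotic linearity is proved. The statement is false for $s<1$. The statistic includes an explicit variance correction which, for the standard scores, can be omitted if and only if $m=o(n)$. Local powers are also obtained. The proofs replace contiguity with a Khintchine inequality for multilinear forms in aligned ranks.
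\end{abstract}

\section{Introduction}

\subsection{The portmanteau test and its rank-based version}

A fitted time series model is usually checked by adding up the first $m$ squared residual autocorrelations and comparing the result with a chi-square quantile. The procedure is due to Box and Pierce (1970) and Ljung and Box (1978). Chitturi (1974), Hosking (1980), and Li and McLeod (1981) carried it over to vector models. For a $d$-dimensional VARMA$(p,q)$ model, the customary number of degrees of freedom is
\[
\nu_m:=d^2(m-p-q).
\]

Much is known about the limits of this approximation for ordinary autocorrelations. When $m$ is fixed, an exact chi-square limit is obtained by projecting the vector of autocorrelations (Katayama, 2008; Francq, Verdebout, and Zako\"{\i}an, 2023). When $m\to\infty$ more slowly than the series length $n$, normal limits are available (Hong, 1996; Xiao and Wu, 2011). The variance of the statistic contains an additional term of order $m^2/n$ (Davies, Triggs, and Newbold, 1977; Ljung and Box, 1978). Under stable innovations with infinite variance, the limit is no longer chi-square (Lin and McLeod, 2008).

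Heavy tails, and the lack of uniformity of the approximation with respect to the innovation density, led Hallin and Liu (2022; HL below) to a test based on the center-outward ranks and signs of Hallin et al.\ (2021). It builds on the serial rank statistics of Hallin, La Vecchia, and Liu (2022, 2023). The main result of HL, their Proposition~4.3, has two parts. For large $m$ and $n$, the statistic computed at the R-estimator with matching scores is close to an oracle statistic. That oracle is asymptotically $\chi^2_{\nu_m}$.

Three restrictions remain. First, the chi-square limit concerns the oracle, and the approximation error is not shown to vanish for any given $m$. Second, although the approximation is stated for $m\le n-1$, the expansions behind it and the limit of the oracle are derived for fixed lags. Third, the density is fixed and has to satisfy the conditions for local asymptotic normality (LAN), finite variance among them, while asymptotic linearity is assumed (their Assumption~6). We are not aware of later work lifting these restrictions.

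\subsection{A chi-square limit for any number of lags}

Our main result, Proposition~\ref{main}, lifts all three. For a statistic $Q^*_m$ computed from the observations,
\[
\sup_{f\in\mathcal F}\ \max_{m_0\le m\le n-1}\ \sup_{x\in\R}\,
\bigl|\PP\n_{\bth;f}(Q^*_m\le x)-\PP(\chi^2_{\nu_m}\le x)\bigr|\longrightarrow0 .
\]
Here $m_0>p+q$ is any number of lags that identifies the parameter locally. The class $\mathcal F$ is subject to a bound on the moments of order $s>1$ of the innovation and of its location score, so that both the variance and the Fisher information may be infinite. The same proposition describes the statistic of HL itself, with scores standardized on the grid, along every sequence $m\to\infty$. Proposition~\ref{sharp} shows that $s$ cannot be taken below one. In one respect we ask for more than HL: the score functions must have moments of all orders. Their three examples do.

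The projection that we use for fixed $m$ is Katayama's device. The new difficulty lies in the ranks of estimated residuals, or \emph{aligned} ranks, which are not exchangeable. The usual remedy is contiguity (Hallin, van den Akker, and Werker, 2015), which may fail under our assumptions. For $d=1$ one can use empirical processes instead (Koul and Ossiander, 1994), but center-outward ranks solve an assignment problem and have no comparable explicit form. In regression, the root-$n$ theory of Ding et al.\ (2026) for transport ranks relies on stability conditions, which they verify for entropic regularizations. Our approach is to show that swapping two distant residuals changes the law of the residual sequence by $O(n^{-1/2})$, and that this implies a Khintchine inequality for multilinear forms in the aligned ranks (Lemma~\ref{khin}). No rate of convergence and no regularity of transport maps is then needed. The use of random transpositions is borrowed from Stein's method (Bolthausen, 1984; Stein, 1986), and their use for moment bounds from Chatterjee (2007).

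Section~2 describes the model. Section~3 gives the asymptotic behavior of rank-based cross-covariances. Section~4 introduces the test and states its null distribution and local powers. Section~5 concludes. The proofs are in the Appendix.

\section{Notation and general setting}

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and a prime denotes transposition.

\subsection{VARMA models}

Let $p+q\ge1$, $\A(z):=\I_d-\sum_{i=1}^p\A_iz^i$, and $\B(z):=\I_d+\sum_{j=1}^q\B_jz^j$. Under the null hypothesis,
\begin{equation}\label{model}
\A(L)\X_t=\B(L)\eps_t,\qquad t=1,\ldots,n,
\end{equation}
where $L$ is the lag operator and the $\eps_t$ are i.i.d.\ with density $f$ on $\R^d$. The unknown parameter $\bth\in\R^{(p+q)d^2}$ stacks $\vc\A_1,\ldots,\vc\A_p,\vc\B_1,\ldots,\vc\B_q$. As in HL, variables with time index $t\le0$ are set to zero; other initial values are treated at the end of the Appendix. The law of the observations is $\PP\n_{\bth;f}$.

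\begin{assumption}\label{a1}
(i) $\det\A(z)\det\B(z)\ne0$ for $|z|\le1$; (ii) $\A_p$ and $\B_q$, when present, are nonsingular; (iii) $\A$ and $\B$ are left coprime.
\end{assumption}

Write $\T_\bth:=\A^{-1}\B$. The residuals at a parameter value $\bvt$ are $\Z_t(\bvt):=\T_\bvt(L)^{-1}\X_t$. Identify $\btau\in\R^{(p+q)d^2}$ with a pair of polynomials $\dot\A(z)=\sum_{i=1}^p\dot\A_iz^i$ and $\dot\B(z)=\sum_{j=1}^q\dot\B_jz^j$. Then
\[
\T_\bth^{-1}\frac{{\rm d}}{{\rm d}u}\T_{\bth+u\btau}\Big|_{u=0}=\B^{-1}(\dot\A\T_\bth+\dot\B)=:\sum_{i\ge1}\bPsi_i(\btau)z^i .
\]
Define $\bc_{i,\bth}$ by $\vc\bPsi_i(\btau)=\bc_{i,\bth}'\btau$, and let $\C_m(\bth):=(\bc_{1,\bth},\ldots,\bc_{m,\bth})$. The $\bc_{i,\bth}$ are the matrices so denoted in HL. They decrease geometrically in $i$, locally uniformly in $\bth$.

\begin{lemma}\label{ident}
Under Assumption~\ref{a1}, $\C_m(\bth)$ has rank $(p+q)d^2$ for $m\ge dp+q$, and $\T_\bvt=\T_\bth$ implies $\bvt=\bth$.
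\end{lemma}

\subsection{Innovation densities and local alternatives}

For $1<s\le2$ and $\kappa<\infty$, let $\mathcal F_{s,\kappa}$ be the set of weakly differentiable densities $f$, with gradient of the form $-\bvp_ff$, such that
\[
\int\bx f(\bx)\,{\rm d}\bx={\bf 0}\qquad\text{and}\qquad\int\bigl(|\bx|^s+|\bvp_f(\bx)|^s\bigr)f(\bx)\,{\rm d}\bx\le\kappa .
\]

\begin{assumption}\label{a2}
The density $f$ ranges over a set $\mathcal F\subset\mathcal F_{s,\kappa}$ which is closed in $L^1(\R^d)$.
\end{assumption}

Such a set is tight and bounded in $W^{1,1}$, hence compact in $L^1$. It may be a singleton. Every density allowed by HL belongs to some $\mathcal F_{2,\kappa}$. With $s$ close to one, we also cover Student densities with degrees of freedom in $(1,2]$, whose variance is infinite. Another example is a product of centered Gamma densities with shape in $(1,2]$, which vanishes on an open set and has infinite Fisher information.

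Local alternatives $\PP\n_{\bth,\bLam;f}$ are obtained by replacing $\eps_t$ in \eqref{model} with
\[
\eps_t+n^{-1/2}\sum_{j\ge1}\bLam_j\n\eps_{t-j},
\]
where $\bLam\n_j\to\bLam_j$ and $|\bLam\n_j|\le C\rho^j$ for some $C$ and $\rho<1$. They include all local VARMA alternatives of higher orders, and the null hypothesis is the case $\bLam\n_j={\bf 0}$. They need not be contiguous to the null.

\section{Center-outward rank-based cross-covariances}

\subsection{Center-outward ranks and signs}

Let ${\rm U}_d$ be the spherical uniform law on the open unit ball $\mathbb S_d$: its direction and its modulus are independent and uniform. The center-outward distribution function $\F_f$ is the a.e.\ unique gradient of a convex function that transports $f$ to ${\rm U}_d$. Fix grids of $n$ points in $\mathbb S_d$, repetitions allowed, whose empirical laws converge weakly to ${\rm U}_d$. Assign the gridpoints to the residuals so as to minimize the sum of squared distances, and let $\F\n_t(\bvt)$ be the point assigned to $\Z_t(\bvt)$. Its modulus and direction are the (rescaled) center-outward rank and the center-outward sign of $\Z_t(\bvt)$. The assignment is unique outside a Lebesgue-null set.

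\begin{assumption}\label{a3}
The score functions $\J_1,\J_2:\mathbb S_d\to\R^d$ are ${\rm U}_d$-a.e.\ continuous. For each $r<\infty$, the grid averages of $|\J_1|^r$ and $|\J_2|^r$ are bounded in $n$. The covariance matrices of $\J_1$ and $\J_2$ under ${\rm U}_d$ are nonsingular.
\end{assumption}

Subtract from $\J_1$ its grid mean, multiply by the inverse square root of its grid covariance matrix, and call the result $\ba\n$. Define $\bb\n$ from $\J_2$ in the same way. By uniform integrability, these functions converge to the versions $\ba$ and $\bb$ of $\J_1$ and $\J_2$ standardized under ${\rm U}_d$.

\subsection{Rank-based cross-covariance matrices}

For $1\le i,m\le n-1$, let
\[
\bgam_i(\bvt):=(n-i)^{-1/2}\vc\sum_{t=i+1}^n\ba\n\bigl(\F\n_t(\bvt)\bigr)\,\bb\n\bigl(\F\n_{t-i}(\bvt)\bigr)'
\]
and $\bGam_m(\bvt):=(\bgam_1(\bvt)',\ldots,\bgam_m(\bvt)')'$. For $\eps$ with density $f$, set
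\[
\K_f:=\E\bigl[\bb(\F_f(\eps))\eps'\bigr]\otimes\E\bigl[\ba(\F_f(\eps))\bvp_f(\eps)'\bigr],
\]
which is finite by H\"older's inequality. The first result is a H\'ajek representation combined with asymptotic linearity.

\begin{proposition}\label{lin}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $f_n\in\mathcal F$ converge to $f$ in $L^1$, and let $\btau_n$ be bounded. Put $\bth_n:=\bth+n^{-1/2}\btau_n$ and $\U_t:=\F_{f_n}(\eps_t)$, so that the $\U_t$ are i.i.d.\ ${\rm U}_d$ under $\PP\n_{\bth,\bLam;f_n}$. Then, under that law, for each fixed $i$,
\[
\bgam_i(\bth_n)=(n-i)^{-1/2}\vc\sum_{t=i+1}^n\ba(\U_t)\bb(\U_{t-i})'+\K_f\bigl(\vc\bLam_i-\bc_{i,\bth}'\btau_n\bigr)+o_\PP(1).
\]
Moreover, $\sum_{i<n}\rho^i|\bgam_i(\bth_n)|=O_\PP(1)$ for every $\rho\in(0,1)$.
\end{proposition}

An expansion at each fixed lag does not control a sum over a growing number of lags, so a second result is needed. For $\U\sim{\rm U}_d$, put
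\[
{\bf R}:=\E[\ba(\U)\bb(\U)'],\qquad\eta_1:=|\ba|^2-d,\qquad\eta_2:=|\bb|^2-d .
\]
With $\ell_t:=\sum_{i=1}^{\min(m,t-1)}(n-i)^{-1}-m/n$, define
\begin{equation}\label{sigma}
\sigma^2_{m,n}:=1+\frac{2|{\bf R}|^2}{d^2m}\sum_{i,j=1}^m\frac{(n-i-j)_+}{(n-i)(n-j)}
+\frac1{2m}\sum_{t=1}^n\E\bigl[\ell_t\eta_1(\U)+\ell_{n+1-t}\eta_2(\U)\bigr]^2 .
\end{equation}
This number depends on neither $\bth$ nor $f$.

\begin{proposition}\label{clt}
In the setting of Proposition~\ref{lin}, let $m=m_n\to\infty$ with $m\le n-1$. Then
\[
|\bGam_m(\bth_n)|^2=d^2m+Y_{m,n}+o_\PP(m^{1/2}),
\]
where $Y_{m,n}$ is a function of $\U_1,\ldots,\U_n$ that does not depend on $\btau_n$, and $Y_{m,n}/(2d^2m\,\sigma_{m,n}^2)^{1/2}$ is asymptotically standard normal. Furthermore, $1\le\sigma_{m,n}^2\le1+Cm/n$ for all $m<n$. If ${\bf R}\ne{\bf 0}$, then $\sigma^2_{m,n}\ge1+m/(Cn)$ for all $m<n$ and $n\ge4$.
\end{proposition}

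\section{A portmanteau test for any number of lags}

\subsection{The test statistic}

By Proposition~\ref{lin}, an estimation error shifts $\bGam_m$ within the column space of $\M_m:=(\I_m\otimes\K_f)\C_m(\bth)'$.

\begin{assumption}\label{a4}
The integer $m_0>p+q$ is such that $\M_{m_0}$ has rank $(p+q)d^2$ for every $f\in\mathcal F$.
\end{assumption}

This condition is implicit in HL, who invert a matrix of the form $\C_m\M_m$. By Lemma~\ref{ident}, it holds whenever the $\K_f$ are nonsingular and $m_0\ge dp+q$.

\begin{assumption}\label{a5}
The estimator $\hat\bth$ takes its values in $n^{-1/2}\mathbb Z^{(p+q)d^2}$, and $n^{1/2}(\hat\bth-\bth)=O_\PP(1)$, uniformly in $f\in\mathcal F$, under the laws considered.
\end{assumption}

The first requirement is Le Cam's discretization, and it is met by rounding. The estimator need not be related to the scores. To see that one exists without second moments, let $\varrho(\bx):=(1+|\bx|^2)^{1/2}$ and ${\bf g}:=\nabla\varrho$. Let ${\bf G}_n(\bvt)$ stack the centered sample autocovariance matrices of ${\bf g}(\Z_t(\bvt))$ at lags $1,\ldots,dp+q$.

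\begin{lemma}\label{est}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\Theta_0\ni\bth$ be a compact set on which Assumption~\ref{a1}(i) holds. Let $(\tilde\bth,\tilde\bmu)$ minimize
\[
n^{-1}\sum_{t=1}^n\varrho\bigl(\Z_t(\bvt)-\bmu\bigr)+|{\bf G}_n(\bvt)|
\]
over $\Theta_0\times\R^d$. Then $\tilde\bth$, once rounded, satisfies Assumption~\ref{a5} under the null hypothesis and under local alternatives.
\end{lemma}

Like HL, we estimate $\K_f$ by finite differences at lag one. For $j\le d^2$, the $j$th column of $\hat\K$ is $\bgam_1(\hat\bth)-\bgam_1(\hat\bth+n^{-1/2}{\bf e}_j)$, where ${\bf e}_j$ is the $j$th canonical vector of $\R^{(p+q)d^2}$. Let $\hat\C_m:=\C_m(\hat\bth)$ and $\hat\M_m:=(\I_m\otimes\hat\K)\hat\C_m'$. Our statistics are
\begin{equation}\label{Q}
Q_m:=\min_{\btau}\bigl|\bGam_m(\hat\bth)-\hat\M_m\btau\bigr|^2
\qquad\text{and}\qquad
Q^*_m:=\nu_m+\frac{Q_m-\nu_m}{\sigma_{m,n}} .
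\end{equation}
The test rejects when $Q_m^*$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{\nu_m}$.

For comparison, take the statistic of HL in the form of a joint quadratic form in all lags, which is the form used in their proof. With the scores $\ba\n$ and $\bb\n$, it reads
\[
Q^{\rm HL}_m:=\bGam_m(\hat\bth)'(\hat{\bf E}\hat{\bf E}')^-\bGam_m(\hat\bth),\qquad
\hat{\bf E}:=\I-\hat\M_m(\hat\C_m\hat\M_m)^{-1}\hat\C_m,
\]
where the superscript $-$ denotes the Moore--Penrose inverse.

\subsection{Asymptotic distribution}

For a statistic $Q$, write
\[
D_{m,f}(Q):=\sup_{x\in\R}\bigl|\PP\n_{\bth;f}(Q\le x)-\PP(\chi^2_{\nu_m}\le x)\bigr| .
\]

\begin{proposition}\label{main}
Let Assumptions~\ref{a1}--\ref{a5} hold. Then, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{f\in\mathcal F}\ \max_{m_0\le m\le n-1}D_{m,f}(Q^*_m)\to0$.
\end{enumerate}
Moreover, for any sequence $m=m_n\in[m_0,n-1]$,
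\begin{enumerate}
\item[(ii)] if $m/n\to0$, then $\sup_{f\in\mathcal F}D_{m,f}(Q_m)\to0$; conversely, if ${\bf R}\ne{\bf 0}$ and $D_{m,f}(Q_m)\to0$ for some $f\in\mathcal F$, then $m/n\to0$;
\item[(iii)] if $Q^{\rm HL}_m$ is defined with probability tending to one, uniformly in $f$, then $Q^{\rm HL}_m=Q_m+O_\PP(1)$ uniformly in $f$. Hence, along sequences $m\to\infty$, (i) and (ii) also hold with $Q^{\rm HL}_m$ in place of $Q_m$.
\end{enumerate}
\end{proposition}

In particular, the supremum over $\mathcal F$ of the size of our test tends to $\alpha$, whatever deterministic sequence of lags is used. The next result shows that the moment condition cannot be relaxed to any $s<1$.

\begin{proposition}\label{sharp}
Let $d=p=1$, $q=0$, and $\theta\in(0,1)$, and use sign scores on the grid $\{2j/(n+1)-1:1\le j\le n\}$. Let $f$ be symmetric stable with index $\beta\in(0,1)$. There is an estimator satisfying Assumption~\ref{a5} for which $Q_m$ and $Q_m^*$ tend to infinity in $\PP\n_{\theta;f}$-probability, for every sufficiently large fixed $m$.
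\end{proposition}

This density is smooth and positive, with a bounded score and finite moments of all orders $s<\beta$. The proposition concerns validity for arbitrary root-$n$ consistent estimators. It does not exclude validity for particular faster ones.

\subsection{Local powers and AREs}

HL could attach noncentrality parameters only to their oracle statistics. For the statistics \eqref{Q} they are available directly, with or without contiguity.

\begin{proposition}\label{power}
Let Assumptions~\ref{a1}--\ref{a5} hold, and consider $\PP\n_{\bth,\bLam;f}$ with $f\in\mathcal F$. For fixed $m\ge m_0$, both $Q_m$ and $Q_m^*$ are asymptotically noncentral chi-square, with $\nu_m$ degrees of freedom and noncentrality parameter
\[
\min_\btau\sum_{i=1}^m\bigl|\K_f(\vc\bLam_i-\bc_{i,\bth}'\btau)\bigr|^2 .
\]
If $m\to\infty$, the power of the test based on $Q^*_m$ tends to $\alpha$.
\end{proposition}

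For fixed $m$, the asymptotic relative efficiency (ARE) of two choices of scores is thus the ratio of their noncentrality parameters, when these are positive. The last assertion shows why validity at fixed $m$ matters: letting $m$ grow in order to secure the level sacrifices all power against these alternatives.

\subsection{Some standard score functions}

The examples of HL have $\J_1({\bf u})=\J_2({\bf u})=J(|{\bf u}|){\bf u}/|{\bf u}|$, with value ${\bf 0}$ at the origin. In each of them $J$ is nonnegative and nondecreasing, and all its powers are integrable on $(0,1)$. Assumption~\ref{a3} therefore holds on their grids, whose radii are $j/(n_R+1)$, $1\le j\le n_R$. Here ${\bf R}=\I_d$. Let $\omega:={\rm Var}(|\ba(\U)|^2)$.

\medskip\noindent\textbf{Example 1} (\emph{sign test} scores). $J=1$ and $\omega=0$.

\smallskip\noindent\textbf{Example 2} (\emph{Spearman} scores). $J(u)=u$ and $\omega=4d^2/5$.

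\smallskip\noindent\textbf{Example 3} (\emph{van der Waerden} scores). $J^2$ is the $\chi^2_d$ quantile function and $\omega=2d$.

\medskip
For $m=n-1$, the two sums in \eqref{sigma} lead to the integrals
\[
\int_0^1\!\!\int_0^1\frac{(1-x-y)_+}{(1-x)(1-y)}\,{\rm d}x\,{\rm d}y=2-\frac{\pi^2}6,\qquad
\int_0^1\bigl(2+\log(x-x^2)\bigr)^2{\rm d}x=4-\frac{\pi^2}3 .
\]
Hence $\sigma^2_{n-1,n}\to1+(2-\pi^2/6)(2/d+\omega)$. For $d=2$ and nominal level $5\%$, the uncorrected test based on $Q_{n-1}$ has asymptotic size close to $8\%$, $15\%$, and $16\%$ in the three examples.

Standardizing on the grid matters as well. Consider Spearman scores on a grid of HL with zero mean, scalar covariance matrix, and no point at the origin. Standardizing under ${\rm U}_d$ instead would multiply $Q_m$ by $(1-1/(2n_R+2))^2$. The resulting bias is of order $m/n_R$, which is not negligible once $m$ is of order $n_R^2$.

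\section{Conclusions}

After a projection and a deterministic rescaling, the center-outward portmanteau statistic follows its nominal chi-square law asymptotically, for all numbers of lags and uniformly over classes of densities with little more than one moment. Neither LAN nor a postulated asymptotic linearity is needed. We have not treated the boundary case $s=1$, and we give no rate of convergence. The finite-sample accuracy of the approximation remains to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Box, G.E.P. and Pierce, D.A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.

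Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.

Chitturi, R.V. (1974). Distribution of residual autocorrelations in multiple autoregressive schemes. \emph{J. Amer. Statist. Assoc.} 69, 928--934.

Davies, N., Triggs, C.M., and Newbold, P. (1977). Significance levels of the Box--Pierce portmanteau statistic in finite samples. \emph{Biometrika} 64, 517--522.

Deb, N., Bhattacharya, B.B., and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Ding, Y., Jiang, Y., Li, R., and Xue, L. (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

Francq, C., Verdebout, T., and Zako\"{\i}an, J.-M. (2023). Portmanteau tests for semiparametric nonlinear conditionally heteroscedastic time series models. In \emph{Research Papers in Statistical Inference for Time Series and Related Models}, Springer, 123--153.

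Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

Hallin, M., La Vecchia, D., and Liu, H. (2022). Center-outward R-estimation for semiparametric VARMA models. \emph{J. Amer. Statist. Assoc.} 117, 925--938.

Hallin, M., La Vecchia, D., and Liu, H. (2023). Rank-based testing for semiparametric VAR models: a measure transportation approach. \emph{Bernoulli} 29, 229--273.

Hallin, M. and Liu, H. (2022). Center-outward rank- and sign-based VARMA portmanteau tests: Chitturi, Hosking, and Li--McLeod revisited. arXiv:2208.12143.

Hallin, M., van den Akker, R., and Werker, B.J.M. (2015). On quadratic expansions of log-likelihoods and a general asymptotic linearity result. In \emph{Mathematical Statistics and Limit Theorems}, Springer, 147--165.

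Hannan, E.J. and Kanter, M. (1977). Autoregressive processes with infinite variance. \emph{J. Appl. Probab.} 14, 411--415.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.

Hosking, J.R.M. (1980). The multivariate portmanteau statistic. \emph{J. Amer. Statist. Assoc.} 75, 602--608.

Katayama, N. (2008). An improvement of the portmanteau statistic. \emph{J. Time Ser. Anal.} 29, 359--370.

Koul, H.L. and Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. \emph{Ann. Statist.} 22, 540--562.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

Li, W.K. and McLeod, A.I. (1981). Distribution of the residual autocorrelations in multivariate ARMA time series models. \emph{J. Roy. Statist. Soc. B} 43, 231--239.

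Lin, J.-W. and McLeod, A.I. (2008). Portmanteau tests for ARMA models with infinite variance. \emph{J. Time Ser. Anal.} 29, 600--617.

Ljung, G.M. and Box, G.E.P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.

McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.

Nourdin, I., Peccati, G., and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38, 1947--1985.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.

Peccati, G. and Tudor, C.A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XXXVIII, 247--262.

Pham, T.D. and Tran, L.T. (1985). Some mixing properties of time series models. \emph{Stochastic Process. Appl.} 19, 297--303.

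Stein, C. (1986). \emph{Approximate Computation of Expectations}. IMS, Hayward.

Xiao, H. and Wu, W.B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.
\endgroup

\appendix
\section*{Appendix.}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{proposition}{0}

Write $\delta:=n^{-1/2}$ and $\bar s:=s/(s-1)$, and let $\|\cdot\|_r$ be the $L^r$ norm of a random variable. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They do not depend on $n$, which is taken large enough.

\bigskip\noindent\textbf{Preliminaries.}

\medskip
Up to the end of the proof of Proposition~\ref{clt}, we work in the setting of Proposition~\ref{lin} and put $\Z_t:=\Z_t(\bth_n)$. The filter that maps $\eps$ to $\Z$ is $\T_{\bth_n}^{-1}\T_\bth(\I+\delta\sum_j\bLam_j\n z^j)$. It is analytic and equal to $\I+O(\delta)$ on a disc of radius larger than one, and so is its inverse. Cauchy's estimates give
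\begin{equation}\label{filter}
\Z_t=\eps_t+\sum_{j\ge1}\bPhi_j\eps_{t-j},\qquad\eps_t=\Z_t+\sum_{j\ge1}\bPi_j\Z_{t-j},\qquad|\bPhi_j|+|\bPi_j|\le C\delta\rho^j ,
\end{equation}
and, for fixed $i$,
\begin{equation}\label{phi}
\vc\bPhi_i=\delta\,(\vc\bLam_i-\bc_{i,\bth}'\btau_n)+o(\delta).
\end{equation}

The function $f_n^{1/s}$ has weak gradient $-s^{-1}\bvp_{f_n}f_n^{1/s}\in L^s$, and $1-y\le s(1-y^{1/s})$ for $y\ge0$. Hence, for $\bh\in\R^d$,
\begin{equation}\label{shift}
\Bigl\|\Bigl(1-\frac{f_n(\eps_t+\bh)}{f_n(\eps_t)}\Bigr)_+\Bigr\|_s
\le s\,\bigl\|f_n^{1/s}(\cdot+\bh)-f_n^{1/s}\bigr\|_{L^s(\R^d)}\le\kappa^{1/s}|\bh| .
\end{equation}
In particular, a shift by $\bh$ moves $f_n$ by at most $C|\bh|$ in total variation.

Let $N:=\lceil\log^2n\rceil$, so that $\rho^N$ is smaller than any power of $\delta$. For ${\bf z}=({\bf z}_1,\ldots,{\bf z}_n)$, set
\[
\bw_t({\bf z}):=\sum_{j=1}^N\bPi_j{\bf z}_{t-j},\qquad\mathfrak p({\bf z}):=\prod_{t=1}^nf_n\bigl({\bf z}_t+\bw_t({\bf z})\bigr).
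\]
Comparing conditional densities one time after another, we see from \eqref{shift} that the law of $\Z=(\Z_1,\ldots,\Z_n)$ is within $Cn\rho^N=o(1)$ of $\mathfrak p$ in total variation. Statements in probability about functions of $\Z$ may therefore be proved under $\mathfrak p$.

\emph{In Lemmas~\ref{swap}--\ref{khin}, $\Z$ has density $\mathfrak p$.} The variables $\eps_t:=\Z_t+\bw_t$ are then i.i.d.\ with density $f_n$, and relations of the form \eqref{filter} still hold. Given indices $t,u$ and a function $G$ of $\Z$, let $G^*$ be its value after $\Z_t$ and $\Z_u$ are swapped. Define
\[
\zeta_{tu}:=(1-\mathfrak p^*/\mathfrak p)_+\in[0,1].
\]
The function $G-G^*$ changes sign under the swap, whereas $\min(\mathfrak p,\mathfrak p^*)=\mathfrak p(1-\zeta_{tu})$ is invariant. Therefore, for bounded $G$,
\begin{equation}\label{id}
\E[G-G^*]=\E[(G-G^*)\zeta_{tu}].
\end{equation}

\begin{lemma}\label{swap}
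Fix $l\ge1$. If any two of $t_1,u_1,\ldots,t_l,u_l$ are more than $3N$ apart, then $\|\prod_{j=1}^l\zeta_{t_ju_j}\|_s\le C\delta^l$.
\end{lemma}

\begin{proof}
We begin with a mixing bound in the manner of Pham and Tran (1985). Fix $T$. Construct $\tilde\Z$ like $\Z$, with $\eps_1,\ldots,\eps_T$ replaced by independent copies, and put $\bh_t:=(\Z_t-\tilde\Z_t)1\{t>T+N\}$. Then $\sum_t\E|\bh_t|\le C\rho^N$. The $\bh_t$ are functions of the first $T$ innovations and their copies; condition on these. Passing from $\tilde\Z$ to $\tilde\Z+\bh$ shifts the later innovations by vectors of total length at most $C\sum_t|\bh_t|$. Also, $\tilde\Z+\bh$ agrees with $\Z$ after time $T+N$, and $\tilde\Z$ is independent of $(\Z_t)_{t\le T}$. By \eqref{shift}, the joint law of $(\Z_t)_{t\le T}$ and $(\Z_t)_{t>T+N}$ is thus within $C\rho^N$, in total variation, of the product of its marginals.

If $|t-u|>3N$, then $\zeta_{tu}$ depends only on the values of $\Z$ in the windows $[t-N,t+N]$ and $[u-N,u+N]$. At the cost of an error $C\rho^N$ in $\E\prod_j\zeta_{t_ju_j}^s$, we may take the $2l$ windows to be independent. It remains to prove $\|\zeta_{tu}\|_s\le C\delta$ for two independent windows.

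Pair the $u$th factor of $\mathfrak p^*$ with the $t$th factor of $\mathfrak p$, and conversely. This gives
\[
\mathfrak p^*/\mathfrak p=\prod_vf_n(\eps_v+\bh_v)/f_n(\eps_v),
\]
where $v\le n$ ranges over $[t,t+N]\cup[u,u+N]$. The shifts are now $\bh_t=\bw_u-\bw_t$ and $\bh_v=\bPi_{v-t}(\Z_u-\Z_t)$ for $t<v\le t+N$, with symmetric expressions near $u$. Each $\bh_v$ depends only on the other window and on the part of its own window that precedes $v$. It is therefore independent of $\eps_v$. Since $(1-\prod y_v)_+\le\sum(1-y_v)_+$ for $y_v\ge0$, \eqref{shift} yields $\|\zeta_{tu}\|_s\le C\sum_v\|\bh_v\|_s\le C\delta$.
\end{proof}

\begin{lemma}\label{ros}
Fix an integer $r\ge1$. If $V_{tu}\ge0$ are random variables with $\|V_{tu}\|_{r\bar s}\le\iota_t$ for all $t,u$, then
\[
\Bigl\|n^{-1}\sum_{t,u}V_{tu}\zeta_{tu}\Bigr\|_r\le C\Bigl(\sum_t\iota_t^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
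Assume $\sum\iota_t^2=1$. By H\"older's inequality, the $r$th moment is at most
\[
\sum_{t_1,\ldots,t_r}\iota_{t_1}\cdots\iota_{t_r}\ n^{-r}\sum_{u_1,\ldots,u_r}\Bigl\|\prod_{j=1}^r\zeta_{t_ju_j}\Bigr\|_s .
\]
Fix $t_1,\ldots,t_r$, and link $j$ to $k$ when $|t_j-t_k|\le3N$. Suppose that there are $l$ connected components, and select one index in each. Draw $u_1,\ldots,u_r$ successively, independently and uniformly. Call a selected $j$ good if $u_j$ is more than $3N$ away from all the $t$'s and from all earlier $u$'s. Given the earlier draws, $j$ fails to be good with probability at most $CN/n\le C\delta$. Bound $\zeta_{t_ju_j}$ by one unless $j$ is selected and good, and apply Lemma~\ref{swap}. The average over the $u$'s is then at most $C(\delta+C\delta)^l\le C\delta^l$.

Now sum over the $t$'s, for each of the finitely many partitions into components. A component of size one contributes at most $\delta\sum_t\iota_t\le1$. By the inequality of arithmetic and geometric means, a component of size $k\ge2$ contributes at most $\delta(CN)^{k-1}\sum_t\iota_t^k\le C$.
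\end{proof}

A \emph{mark} is a function $x=(x_1,\ldots,x_n)$ of $\Z$, real-valued and bounded for each $n$, with two properties holding Lebesgue-a.e.: $\sum_tx_t=0$, and permuting the $\Z_t$ permutes the $x_t$ in the same way. Any function of the center-outward ranks and signs of single residuals, centered on the grid, gives a mark. Put $[x]_r:=\max_t\|x_t\|_r$. Apply \eqref{id} to $G=|x_t|^r$ and average over $u$. Since $n^{-1}\sum_u\E\zeta_{tu}\le C\delta$ by Lemma~\ref{swap},
\begin{equation}\label{marg}
[x]_r^r\le\E\Bigl[n^{-1}\sum_u|x_u|^r\Bigr]+C\delta\sup_{t,{\bf z}}|x_t({\bf z})|^r .
\end{equation}

An \emph{array} of degree $k$ is a real function $c$ on $\{1,\ldots,n\}^k$ that vanishes whenever two arguments coincide. Its Euclidean norm is $|c|$, and the associated \emph{form} is
\[
S_c(x^1,\ldots,x^k):=\sum_{t_1,\ldots,t_k}c(t_1,\ldots,t_k)\,x^1_{t_1}\cdots x^k_{t_k}.
\]

\begin{lemma}[Khintchine inequality for aligned ranks]\label{khin}
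For all $k$ and $r$, there exist $\bar r$ and $C$ such that, for all arrays $c$ of degree $k$ and all marks $x^1,\ldots,x^k$,
\[
\|S_c(x^1,\ldots,x^k)\|_r\le C\,|c|\prod_{j=1}^k[x^j]_{\bar r}.
\]
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. We may take $r$ even. Put $r_1:=(r+1)r\bar s$, and choose $\bar r\ge r_1$ so that the inequality holds in $L^{r_1}$ for all lower degrees. By homogeneity, assume $|c|=1$ and $[x^j]_{\bar r}=1$ for all $j$.

Let $\iota_t^2$ be the sum of $c^2$ over the tuples containing $t$. For $t\ne u$, let $\iota_{tu}^2$ be the sum over those containing both $t$ and $u$. Then $\sum\iota_t^2=k$ and $\sum\iota_{tu}^2\le k^2$, so that
\begin{equation}\label{infl}
n^{-1}\sum_{t\ne u}\iota_{tu}\le k,\qquad n^{-1}\sum_{t\ne u}\iota_t(\iota_t+\iota_u)\le2k .
\end{equation}

Write $S:=S_c(x^1,\ldots,x^k)=\sum_tx_t^1H_t$, where $H_t$ is a form of degree $k-1$ that does not involve the index $t$. For the swap of $t$ and $u$,
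\[
H_t-H_t^*=\sum_{j=2}^k(x_u^j-x_t^j)H^j_{tu},
\]
where $H^j_{tu}$ is a form of degree $k-2$ whose array has norm at most $\iota_{tu}$. Similarly, $S-S^*$ is a sum of boundedly many terms. Each is the product of one or two marks, taken at $t$ or $u$, and a form of lower degree whose array has norm at most $\iota_t+\iota_u$. By the induction hypothesis and H\"older's inequality,
\begin{equation}\label{low}
\|H_t\|_{r_1/3}+\|H_t^*\|_{r_1/3}\le C\iota_t,\quad\|H_t-H_t^*\|_{r_1/3}\le C\iota_{tu},\quad\|S-S^*\|_{r_1/3}\le C(\iota_t+\iota_u).
\end{equation}
Enlarging $\bar r$ at the outset, we may assume that \eqref{low} holds with $r_1$ in place of $r_1/3$.

Since $\sum_ux_u^1=0$,
\[
\E S^r=n^{-1}\sum_{t\ne u}\E G_{tu},\qquad G_{tu}:=(x_t^1-x_u^1)H_tS^{r-1}.
\]
By \eqref{id},
\begin{equation}\label{split}
2\,\E G_{tu}=\E[G_{tu}+G_{tu}^*]+\E[(G_{tu}-G_{tu}^*)\zeta_{tu}].
\end{equation}
For the first term, note that
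\[
G_{tu}+G_{tu}^*=(x_t^1-x_u^1)\bigl\{(H_t-H_t^*)S^{r-1}+H_t^*\bigl(S^{r-1}-(S^*)^{r-1}\bigr)\bigr\}
\]
and $|S^{r-1}-(S^*)^{r-1}|\le C|S-S^*|(|S|+|S-S^*|)^{r-2}$. H\"older's inequality and \eqref{low} give
\[
\E|G_{tu}+G_{tu}^*|\le C\bigl\{\iota_{tu}+\iota_t(\iota_t+\iota_u)\bigr\}(1+\|S\|_r)^{r-1}.
\]
By \eqref{infl}, these terms contribute at most $C(1+\|S\|_r)^{r-1}$ to $\E S^r$.

For the second term of \eqref{split}, $|G_{tu}-G^*_{tu}|\le(1+|S|)^{r-1}V_{tu}$, where
\[
V_{tu}:=|x_t^1-x_u^1|\,(|H_t|+|H_t^*|)\,(1+|S-S^*|)^{r-1}.
\]
This is a product of $r+1$ factors controlled in $L^{r_1}$, so $\|V_{tu}\|_{r\bar s}\le C\iota_t$. By H\"older's inequality and Lemma~\ref{ros},
\[
\E\Bigl[(1+|S|)^{r-1}\,n^{-1}\sum_{t\ne u}V_{tu}\zeta_{tu}\Bigr]\le C(1+\|S\|_r)^{r-1}.
\]
Thus $\|S\|_r^r\le C(1+\|S\|_r)^{r-1}$. As $\|S\|_r$ is finite, it is bounded by a constant.
\end{proof}

We return to the true law of $\Z$. Splitting the arguments of an array of degree $k\ge2$ into two nonempty groups turns it into a matrix. Let $|c|_{\rm op}$ be the largest operator norm of these matrices. Call a sequence of arrays \emph{admissible} if $|c|=O(1)$ and it is of one of the following types:
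\begin{enumerate}
\item[(a)] $k=1$ and $\sum_tc(t)=0$;
\item[(b)] $k=2$ and $c(t,u)=(n-i)^{-1/2}1\{u=t-i\}$ for a fixed $i\ge1$;
\item[(c)] $k=4$, $|c|_{\rm op}\to0$, and $\delta\sum_{\bf t}|c({\bf t})|\rho^{\diam{\bf t}}\to0$ for all $\rho\in(0,1)$.
\end{enumerate}
Here $\diam{\bf t}:=\max_jt_j-\min_jt_j$. Note that $|c|_{\rm op}\to0$ for type (b) as well. For real functions $g=(g^1,\ldots,g^k)$ on $\R^d$, put $\mu_n(g):=0$ for types (a) and (c). For type (b), put
\[
\mu_n(g):=n^{1/2}\Bigl(\int g^1\bvp_f'\,f\Bigr)\bPhi_i\Bigl(\int\bx\,g^2(\bx)f(\bx)\,{\rm d}\bx\Bigr).
\]

\begin{lemma}\label{smooth}
Let $g^1,\ldots,g^k$ be smooth and compactly supported. Put $\tilde g^j:=g^j-\int g^jf_n$ and $y^j_t:=g^j(\Z_t)-n^{-1}\sum_ug^j(\Z_u)$. For admissible $c$,
\[
S_c(y^1,\ldots,y^k)=S_c\bigl(\tilde g^1(\eps),\ldots,\tilde g^k(\eps)\bigr)+\mu_n(g)+o_\PP(1).
\]
\end{lemma}

\begin{proof}
\emph{Cumulants.} Consider the bounded variables $\tilde g^j(\Z_t)$, $\tilde g^j(\eps_t)$, and their differences $\Delta^j_t$, for which $\E|\Delta_t^j|\le C\delta$. A joint cumulant of at most eight of them, at times ${\bf t}$, is always bounded. We claim that it is $O(\delta\rho^{\diam{\bf t}})$ if it has order one, or involves a $\Delta$, or if the times are not all equal.

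When the times are all equal, this follows from $\E\tilde g^j(\eps_t)=0$ and $\E|\Delta^j_t|\le C\delta$. Otherwise there are two consecutive times $T$ and $T+l$ with $l\ge\diam{\bf t}/7$. In the variables with time index above $T$, replace $\eps_1,\ldots,\eps_T$ by independent copies. This changes each of them by $O(\delta\rho^l)$ in $L^1$ and makes the cumulant vanish. The claim follows.

\emph{Variances.} Let $S$ be a form of degree $k\le4$ in these variables, with an arbitrary array $c$. Expand $\E S^2$ in cumulants, as a sum over the partitions of two copies of $\{1,\ldots,k\}$. Call a block one-sided if it lies within one copy, and two-sided otherwise.

The cumulant of a one-sided block matters only at distinct times, where its Euclidean norm is $O(n^{1/2}\delta)=O(1)$. The cumulant of a two-sided block is a matrix, with rows and columns indexed by the times from the two copies. Its absolute row and column sums, hence its operator norm, are $O(1)$, and $O(\delta)$ if the block involves a $\Delta$. The term of a partition is obtained by contracting each copy of $c$ with its one-sided cumulants, then pairing the two results through the tensor product of these matrices. Therefore
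\begin{equation}\label{second}
\E S^2\le C|c|^2 .
\end{equation}

Only partitions with a two-sided block contribute to ${\rm Var}(S)$. If such a partition also has a one-sided block, that block is a proper subset of its copy, and the term is $O(|c|\,|c|_{\rm op})$. If it has none, and $S$ involves a $\Delta$, the term is $O(\delta|c|^2)$. By telescoping, $S_c(\tilde g(\Z))-S_c(\tilde g(\eps))$ has variance $o(1)$ for admissible $c$.

\emph{Means.} Clearly $\E S_c(\tilde g(\eps))=0$. For type (c), the cumulant expansion gives
\[
|\E S_c(\tilde g(\Z))|\le C|c|_{\rm op}+C\delta\sum_{\bf t}|c({\bf t})|\rho^{\diam{\bf t}}\to0 .
\]
For the other types, put $\bxi_t:=\Z_t-\eps_t$, which is centered and satisfies $\|\bxi_t\|_s\le C\delta$. Since $1<s\le2$, Taylor's formula gives
\[
\E[\tilde g^1(\Z_t)\mid\eps_1,\ldots,\eps_{t-1}]=\E[\nabla g^1(\eps_t)]'\bxi_t+O(|\bxi_t|^s).
\]
For type (a), the mean is thus $O(n^{1/2}\delta^s)=o(1)$. For type (b), we also have $\E|\bxi_t\Delta^2_{t-i}|\le C\,\E[|\bxi_t||\bxi_{t-i}|^{s-1}]\le C\delta^s$, whence
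\[
\E[\tilde g^1(\Z_t)\tilde g^2(\Z_{t-i})]=\E[\nabla g^1(\eps_1)]'\,\bPhi_i\,\E[\eps_1g^2(\eps_1)]+O(\delta^s).
\]
As $f_n\to f$ and $\int f\nabla g^1=\int g^1\bvp_ff$, the mean is $\mu_n(g)+o(1)$.

\emph{Centering.} We have $y^j_t=\tilde g^j(\Z_t)-\bar g^j$, where the sample mean $\bar g^j$ of the $\tilde g^j(\Z_t)$ is $O_\PP(\delta)$ by \eqref{second}. For type (a), this centering has no effect. Otherwise, expand the product. A term with $l\ge1$ factors $\bar g^j$ is $O_\PP(\delta^l)$ times a form whose array is $c$ summed over $l$ arguments. That array has norm at most $n^{l/2}|c|_{\rm op}$. By \eqref{second}, the term is $O_\PP(|c|_{\rm op})=o_\PP(1)$.
\end{proof}

By a \emph{rank mark} we mean $x_t=\psi_n(\F\n_t(\bth_n))$, where $\psi_n$ has grid mean zero and is a polynomial of fixed degree in the components of $\J_1$ and $\J_2$, with convergent coefficients. The limit $\psi$ of $\psi_n$ has mean zero under ${\rm U}_d$. By Assumption~\ref{a3}, the maximum of $|\psi_n|$ over the grid grows more slowly than any positive power of $n$. Hence, by \eqref{marg}, $[x]_r=O(1)$ for all $r$.

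\begin{lemma}\label{repr}
For rank marks $x^1,\ldots,x^k$ with limits $\psi^1,\ldots,\psi^k$, and admissible $c$,
\[
S_c(x^1,\ldots,x^k)=S_c\bigl(\psi^1(\U),\ldots,\psi^k(\U)\bigr)+\mu_n(\psi\circ\F_f)+o_\PP(1).
\]
\end{lemma}

\begin{proof}
We use two results of McCann (1995). A weak limit of probability measures on $\R^d\times\R^d$ with cyclically monotone supports has a cyclically monotone support. The only coupling of $f$ and ${\rm U}_d$ with such a support is the law of $(\eps,\F_f(\eps))$, where $\eps$ has density $f$. By tightness, cyclically monotone couplings whose marginals converge weakly to $f$ and ${\rm U}_d$ therefore converge to that law. Deb, Bhattacharya, and Sen (2021, Theorem~2.1) give the corresponding consistency result for ranks of independent observations.

This applies to the law of $(\eps_t,\U_t)$. It also applies, in probability, to the empirical law of the pairs $(\Z_t,\F_t\n(\bth_n))$, because the empirical law of the $\Z_t$ tends to $f$ by \eqref{filter}. The latter is true under $\mathfrak p$ as well.

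Take $\bar r\ge\bar s$ as in Lemma~\ref{khin} for $r=2$. Given $\varepsilon\in(0,1)$, choose smooth compactly supported $g^j$ within $\varepsilon$ of $\psi^j\circ\F_f$ in $L^{\bar r}(f)$. The weak convergences above, a.e.\ continuity, and uniform integrability show that
\[
\E|\psi^j(\U_t)-g^j(\eps_t)|^{\bar r}\qquad\text{and}\qquad n^{-1}\sum_t|x_t^j-g^j(\Z_t)|^{\bar r}
\]
both tend to $\int|\psi^j\circ\F_f-g^j|^{\bar r}f\le\varepsilon^{\bar r}$. The second converges in probability and is bounded, so it converges in mean. With $y^j$ as in Lemma~\ref{smooth}, \eqref{marg} gives $[x^j-y^j]_{\bar r}\le2\varepsilon+o(1)$.

We now have three bounds, with $C$ independent of $\varepsilon$. By Lemma~\ref{khin} and telescoping, $\|S_c(x)-S_c(y)\|_2\le C\varepsilon+o(1)$ under $\mathfrak p$. By independence and telescoping, $\|S_c(\tilde g(\eps))-S_c(\psi(\U))\|_2\le C\varepsilon+o(1)$. By H\"older's inequality, $|\mu_n(g)-\mu_n(\psi\circ\F_f)|\le C\varepsilon$. Apply Lemma~\ref{smooth}, let $n\to\infty$, and then let $\varepsilon\to0$.
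\end{proof}

\bigskip\noindent\textbf{Proof of Proposition~\ref{lin}.}

\medskip
Each entry of $\bgam_i(\bth_n)$ is a form of type (b) in rank marks. Apply Lemma~\ref{repr}. The terms $\mu_n$ are the entries of $n^{1/2}\K_f\vc\bPhi_i$, and \eqref{phi} gives the expansion. Next, Lemma~\ref{khin} shows that, under $\mathfrak p$, $\E|\bgam_i(\bth_n)|\le C$ for all $i<n$. The last assertion follows. \qed

\bigskip\noindent\textbf{Proof of Proposition~\ref{clt}.}

\medskip
\emph{Weights.} Put $w_i:=1\{i\le m\}/(n-i)$ for $1\le i<n$, and $W:=\sum_iw_i$. Since $1/(n-i)$ increases with $i$,
\[
W\le\frac{m(1+\log n)}{n-1}=o(m^{1/2}).
\]
The $\ell_t$ are the sums $\sum_{i<t}w_i$, centered over $t$. Hence $\sum_t\ell_t=0$, $|\ell_t|\le W$, and, by the triangle inequality,
\[
\sum_t\ell_t^2\le\Bigl(\sum_{i\le m}(n-i)^{-1/2}\Bigr)^2\le\frac{4m^2}{n-1}.
\]
The terms of the double sum in \eqref{sigma} are at most $1/n$, and at least $1/(2n)$ when $i,j\le n/4$. These facts give the bounds on $\sigma^2_{m,n}$.

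\emph{Decomposition.} Write $\ba_t$ and $\bb_t$ for $\ba\n$ and $\bb\n$ evaluated at $\F\n_t(\bth_n)$. Then
\[
|\bGam_m(\bth_n)|^2=\sum_iw_i\sum_{t,u>i}(\ba_t'\ba_u)(\bb_{t-i}'\bb_{u-i}).
\]
Because the scores are standardized on the grid, $\eta_{1t}:=|\ba_t|^2-d$ and $\eta_{2t}:=|\bb_t|^2-d$ are rank marks. The terms with $t=u$ add up to
\[
d^2m+\mathcal L+\sum_iw_i\sum_{t>i}\eta_{1t}\eta_{2,t-i},\qquad\text{where}\quad\mathcal L:=d\sum_t(\ell_t\eta_{1t}+\ell_{n+1-t}\eta_{2t}).
\]
Those with $|t-u|=i$ add up to $2\sum_iw_i\sum_{t>2i}\ba_t'(\ba_{t-i}\bb_{t-i}')\bb_{t-2i}$. The matrix in parentheses is a bounded nonrandom matrix plus a matrix of rank marks. This sum and the bilinear sum in the last display are therefore bounded combinations of forms whose arrays have squared norm at most $W$. By Lemma~\ref{khin}, they are $o_\PP(m^{1/2})$.

Let $\mathcal H$ be the sum of the remaining terms. It consists of $d^2$ forms with the array
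\[
c(t,u,t-i,u-i):=w_i\qquad(t,u>i,\ \ |t-u|\notin\{0,i\}),
\]
which is zero elsewhere. Clearly $|c|^2\le m$ and $\sum_{\bf t}c({\bf t})\rho^{\diam{\bf t}}\le C$.

To bound $|c|_{\rm op}$, note that any three arguments determine the fourth. When one argument is split from the other three, the rows of the matrix thus have disjoint supports, and their squared norms are at most $\sum_i(n-i)w_i^2=W$. For the split $(t,t-i)$ versus $(u,u-i)$, row and column sums are at most one. For the two other splits into pairs, they are at most $W$. Hence $|c|_{\rm op}\le1+W=o(m^{1/2})$.

The arrays of $m^{-1/2}\mathcal L$ and $m^{-1/2}\mathcal H$ are therefore admissible. Let $\mathcal L^0$ and $\mathcal H^0$ be the same forms in the i.i.d.\ centered vectors ${\bf v}_t:=(\ba,\bb,\eta_1,\eta_2)(\U_t)$. Lemma~\ref{repr} gives the expansion, with $Y_{m,n}:=\mathcal L^0+\mathcal H^0$.

\emph{Variance.} From now on, $\ba_t$ and $\bb_t$ stand for $\ba(\U_t)$ and $\bb(\U_t)$. Monomials involving different sets of times are uncorrelated. For $i\ne j$, the part of $\mathcal H^0$ involving the set $\{t,t-i,t-j,t-i-j\}$ is
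\[
2w_i(\ba_t'\ba_{t-j})(\bb_{t-i}'\bb_{t-i-j})+2w_j(\ba_t'\ba_{t-i})(\bb_{t-j}'\bb_{t-i-j}).
\]
Its variance is $4d^2(w_i^2+w_j^2)+8|{\bf R}|^2w_iw_j$, and $t$ can take $(n-i-j)_+$ values. Since $\sum_{j\ge1}(n-i-j)_+=(n-i)(n-i-1)/2$,
\begin{align*}
{\rm Var}(\mathcal H^0)&=\sum_{i\ne j}(n-i-j)_+\bigl(4d^2w_i^2+4|{\bf R}|^2w_iw_j\bigr)\\
&=2d^2m+4|{\bf R}|^2\sum_{i,j}(n-i-j)_+w_iw_j+O(W).
\end{align*}
Adding ${\rm Var}(\mathcal L^0)$ gives ${\rm Var}(Y_{m,n})=2d^2m\,\sigma^2_{m,n}+o(m)$.

\emph{Normality.} We combine Lindeberg's replacement with a Gaussian chaos theorem, as in Nourdin, Peccati, and Reinert (2010). The polynomial $m^{-1/2}Y_{m,n}$ is affine in each ${\bf v}_t$. Let $\iota_t^2$ be the sum of the squared coefficients of the monomials involving time $t$. Then $\sum_t\iota_t^2\le C$ and $\max_t\iota_t^2\le C(W^2+W)/m\to0$.

Replace the ${\bf v}_t$, one at a time, by independent centered Gaussian vectors with the same covariance matrix. At each step, the coefficient of ${\bf v}_t$ is a multilinear polynomial in independent centered vectors, and its $L^3$ norm is at most $C\iota_t$ by Burkholder's inequality, iterated. By Taylor's formula, the expectation of a test function with three bounded derivatives changes in total by at most $C\sum_t\iota_t^3\to0$.

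After the replacement, $m^{-1/2}\mathcal L^0$ and $m^{-1/2}\mathcal H^0$ are multiple Wiener--It\^o integrals of orders one and four, with unchanged variances. The kernel of the second is the symmetrized tensor product of $m^{-1/2}c$ with a fixed tensor. Its contractions with itself of orders one, two, and three have norm at most $C|c|\,|c|_{\rm op}/m\to0$. Now, a vector of multiple integrals of fixed orders is asymptotically Gaussian if its covariance matrix converges and all such contractions of each kernel tend to zero (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Applying this along subsequences on which the two variances converge completes the proof. \qed

\bigskip\noindent\textbf{Proof of Lemma~\ref{ident}.}

\medskip
Suppose that $\bPsi_i(\btau)={\bf 0}$ for $i\le dp+q$. The polynomial $(\det\A)(\dot\A\T_\bth+\dot\B)$ has degree at most $dp+q$ and is $O(z^{dp+q+1})$ at the origin. Hence $\dot\A\T_\bth+\dot\B={\bf 0}$. The same identity holds, with $\btau=\bvt-\bth$, when $\T_\bvt=\T_\bth$.

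By coprimeness, there are polynomial matrices with $\A{\bf P}_1+\B{\bf P}_2=\I$. Then ${\bf V}:=\dot\A\A^{-1}=\dot\A{\bf P}_1-\dot\B{\bf P}_2$ is a polynomial. Since ${\bf V}\A=\dot\A$ has degree at most $p$ and the leading coefficient of $\A$ is nonsingular, ${\bf V}$ is constant. As ${\bf V}(0)={\bf 0}$, we get $\dot\A={\bf 0}$, and then $\dot\B={\bf 0}$. \qed

\bigskip\noindent\textbf{Proof of Lemma~\ref{est}.}

\medskip
By compactness of $\mathcal F$, it suffices to consider $f_n\to f$. Since the moments of order $s$ are bounded, we can couple the innovations with an i.i.d.\ sequence $(\eps_t^\infty)_{t\in\mathbb Z}$ of density $f$ so that $\E|\eps_t-\eps_t^\infty|\to0$. Put $\Z_t^\infty(\bvt):=\T_\bvt(L)^{-1}\T_\bth(L)\eps^\infty_t$. On a compact neighborhood of $\Theta_0$, the coefficients of these filters and of their derivatives in $\bvt$ are uniformly $O(\rho^j)$. Hence
\[
n^{-1}\sum_t\E\sup_\bvt\bigl(|\Z_t-\Z_t^\infty|+|\partial_\bvt\Z_t-\partial_\bvt\Z_t^\infty|\bigr)\to0 .
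\]
Let $R_n(\bvt,\bmu)$ be the first term of the criterion. The derivatives of $\varrho$ of orders one to three are bounded. By the ergodic theorem for random continuous functions, $R_n$, ${\bf G}_n$, and their first derivatives converge in probability, uniformly on compact sets, to $C^1$ functions $R$ and ${\bf G}$ and their derivatives. Also $\tilde\bmu=O_\PP(1)$, because $R_n\ge|\bmu|-O_\PP(1)$.

The function ${\bf y}\mapsto\E\varrho(\eps_t^\infty-{\bf y})$ is strictly convex and has a unique minimizer $\bmu_0$. The difference $\Z_t^\infty(\bvt)-\eps_t^\infty$ is independent of $\eps_t^\infty$, and it is a.s.\ constant only if $\T_\bvt=\T_\bth$. By Lemma~\ref{ident}, $R$ is uniquely minimized at $(\bth,\bmu_0)$, where its gradient vanishes. Since ${\bf G}(\bth)={\bf 0}$, it follows that $(\tilde\bth,\tilde\bmu)\to(\bth,\bmu_0)$ in probability.

The derivative of the $i$th block of ${\bf G}$ at $\bth$ is
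\[
\btau\mapsto-\E[\nabla^2\varrho(\eps^\infty_t)]\,\bPsi_i(\btau)\,\E[\eps^\infty_t{\bf g}(\eps^\infty_t)'].
\]
Both expectations are positive definite, so the derivative of ${\bf G}$ is injective by Lemma~\ref{ident}. Thus, with probability tending to one,
\[
|{\bf G}_n(\tilde\bth)|\ge C^{-1}|\tilde\bth-\bth|-|{\bf G}_n(\bth)| .
\]
Comparing the criterion at $(\tilde\bth,\tilde\bmu)$ and at $(\bth,\tilde\bmu)$ gives
\[
|{\bf G}_n(\tilde\bth)|\le|{\bf G}_n(\bth)|+o_\PP(1)|\tilde\bth-\bth| .
\]
Finally, ${\bf G}_n(\bth)=O_\PP(\delta)$, because ${\bf g}$ is bounded and Lipschitz and $\E|\Z_t(\bth)-\eps_t|\le C\delta$. Hence $\tilde\bth-\bth=O_\PP(\delta)$. \qed

\bigskip\noindent\textbf{Proof of Propositions~\ref{main} and \ref{power}.}

\medskip
By passing to subsequences, it suffices to consider $f_n\to f\in\mathcal F$, with $m$ either fixed or tending to infinity. A ball of radius $C\delta$ contains a bounded number of possible values of $\hat\bth$. The expansions and bounds of Propositions~\ref{lin} and \ref{clt} therefore remain valid at $\hat\bth$ and at $\hat\bth+\delta{\bf e}_j$; this is the argument of Kreiss (1987, Lemma~4.4). Since $\bPsi_1(\btau)=\dot\A_1+\dot\B_1$, we get $\hat\K\to\K_f$ in probability. Write $\hat\bGam:=\bGam_m(\hat\bth)$, and let ${\bf P}_M$ and ${\bf P}_C$ be the orthogonal projections onto the column spaces of $\hat\M_m$ and $\hat\C_m'$. Then $Q_m=|(\I-{\bf P}_M)\hat\bGam|^2$.

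Let $m$ be fixed. By Proposition~\ref{lin},
\[
\hat\bGam={\bf N}_n+(\K_f\vc\bLam_i)_{i\le m}-\M_m\,n^{1/2}(\hat\bth-\bth)+o_\PP(1),
\]
where ${\bf N}_n$ is asymptotically $\mathcal N({\bf 0},\I_{md^2})$ by the martingale central limit theorem. By Assumption~\ref{a4}, $\I-{\bf P}_M$ converges to the orthogonal projection of rank $\nu_m$ that annihilates $\M_m$. Hence $Q_m$ has the limit law stated in Proposition~\ref{power}, which is $\chi^2_{\nu_m}$ under the null. So does $Q_m^*$, because $\sigma_{m,n}\to1$.

Let $m\to\infty$. The smallest eigenvalue of $\hat\M_m'\hat\M_m$ is at least that of $\hat\M_{m_0}'\hat\M_{m_0}$, which has a positive limit. Moreover, by Proposition~\ref{lin},
\[
|\hat\M_m'\hat\bGam|\le O_\PP(1)\sum_i\rho^i|\bgam_i(\hat\bth)|=O_\PP(1).
\]
The same holds for $\hat\C_m'$. Therefore
\begin{equation}\label{proj}
|{\bf P}_M\hat\bGam|+|{\bf P}_C\hat\bGam|=O_\PP(1),
\end{equation}
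a bound that is also valid for fixed $m$. Thus $Q_m=|\hat\bGam|^2+O_\PP(1)$. By Proposition~\ref{clt}, $(Q_m^*-\nu_m)/(2\nu_m)^{1/2}$ is asymptotically standard normal, under the null and under local alternatives. So is $(\chi^2_{\nu_m}-\nu_m)/(2\nu_m)^{1/2}$. All the limit laws are continuous, and P\'olya's theorem gives part~(i). Proposition~\ref{power} is also proved.

Part~(ii) follows from $Q_m-\nu_m=\sigma_{m,n}(Q_m^*-\nu_m)$ and the bounds on $\sigma_{m,n}$. If $m/n\to0$, then $\sigma_{m,n}\to1$. If ${\bf R}\ne{\bf 0}$ and $m/n\not\to0$, then, along a subsequence, $(Q_m-\nu_m)/(2\nu_m)^{1/2}$ has a normal limit with variance larger than one.

For part~(iii), $\hat{\bf E}$ is idempotent, with range $\ker\hat\C_m$ and with the column space of $\hat\M_m$ as kernel. Hence $\hat{\bf E}^-=(\I-{\bf P}_M)(\I-{\bf P}_C)$ and $Q_m^{\rm HL}=|\hat{\bf E}^-\hat\bGam|^2$. Expanding the square gives
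\[
|Q_m^{\rm HL}-Q_m|\le3|{\bf P}_C\hat\bGam|^2+2|{\bf P}_C\hat\bGam|\,|{\bf P}_M\hat\bGam|,
\]
which is $O_\PP(1)$ by \eqref{proj}. \qed

\bigskip\noindent\textbf{Proof of Proposition~\ref{sharp}.}

\medskip
The least squares estimator equals $\theta+o_\PP(n^{-1/\gamma})$ for every $\gamma>\beta$ (Hannan and Kanter, 1977). Subtract $2\delta$ from it and round to obtain $\hat\theta$. Then $\theta-\hat\theta\in[\delta,3\delta]$ with probability tending to one. Here $\hat\M_m$ is a multiple of $(1,\hat\theta,\ldots,\hat\theta^{m-1})'$, so that, when $|\hat\theta|\le1$,
\[
Q_m\ge\tfrac12\bigl(\gamma_m(\hat\theta)-\hat\theta^{m-1}\gamma_1(\hat\theta)\bigr)^2 .
\]
By discreteness, it suffices to show that this expression diverges at any deterministic $\theta_n=\theta-h$ with $h\in[\delta,3\delta]$. The residuals are then $Z_t=\epsilon_t+hX_{t-1}$. Let $s_t:={\rm sign}(Z_t)$, which has mean zero.

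The $X_t$ are stable with bounded scales, so $\E\min(|yX_t|,1)\le C|y|^\beta$. As $f$ is bounded, replacing the innovations up to time $t-l$ by independent copies changes $s_t$ with probability at most $C\theta^{\beta l}$. For fixed $i$, the sums $\sum s_t$ and $\sum s_ts_{t-i}$ thus have variance $O(n)$. The center-outward signs are the signs about the sample median, and they differ from the $s_t$ at no more than $|\sum s_t|+1=O_\PP(n^{1/2})$ times. Hence
\[
\gamma_i(\theta_n)=(n-i)^{-1/2}\sum_{t>i}\E[s_ts_{t-i}]+O_\PP(1).
\]

Conditioning on the past gives $|\E[s_ts_{t-1}]|\le C\,\E\min(|hX_{t-1}|,1)\le Ch^\beta$. On the other hand, $s_t$ and $s_{t-m}$ are nondecreasing functions of the independent innovations. By Harris's inequality, applied conditionally on $\epsilon_{t-m}$,
\[
\E[s_ts_{t-m}]\ge\E\bigl[\E(s_t\mid\epsilon_{t-m})\,\E(s_{t-m}\mid\epsilon_{t-m})\bigr].
\]
Given $\epsilon_{t-m}$, the residuals $Z_t$ and $Z_{t-m}$ are symmetric stable with bounded scales, about $h\theta^{m-1}\epsilon_{t-m}$ and $\epsilon_{t-m}$ respectively. Both conditional expectations therefore have the sign of $\epsilon_{t-m}$, and both exceed a positive constant when $h\theta^{m-1}\epsilon_{t-m}\ge1$. It follows that $\E[s_ts_{t-m}]\ge C^{-1}h^\beta\theta^{\beta(m-1)}$, with $C$ independent of $m$. Altogether,
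\[
\gamma_m(\theta_n)-\theta_n^{m-1}\gamma_1(\theta_n)\ge n^{1/2}h^\beta\bigl(C^{-1}\theta^{\beta(m-1)}-C\theta^{m-1}\bigr)+O_\PP(1).
\]
Since $\beta<1$, the bracket is positive for large $m$, and $n^{1/2}h^\beta\to\infty$. \qed

\bigskip\noindent\textbf{Initial values.}

\medskip
Let $f$ be fixed and positive, as in HL. Then Proposition~\ref{main} holds for any initial values that do not depend on $n$ and are independent of $(\eps_t)_{t\ge1}$. This includes the stationary solution.

Indeed, the observations are those generated from zero initial values by innovations $\eps_t+\bh_t$, where the $\bh_t$ are functions of the initial values and decrease geometrically. By \eqref{shift} and Kakutani's theorem, the laws of $(\eps_t+\bh_t)_{t\ge1}$ and $(\eps_t)_{t\ge1}$ are equivalent, so $o_\PP$ and $O_\PP$ statements are the same under both. The density of the first law with respect to the second is an $L^1$ limit of functions of finitely many innovations. Deleting the monomials that involve these finitely many times changes ${\bf N}_n$ and $m^{-1/2}Y_{m,n}$ by $o_\PP(1)$. The limit laws are therefore unchanged.

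\end{document}
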